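# The Average-Case Complexity of Conflict-Based Search: Thresholds and Tight Bounds for Sparse Instances on Open Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search (CBS) is a leading approach to optimal Multi-Agent Path Finding (MAPF). Its complexity has been analyzed in the worst case, although it is usually evaluated on random starts and goals. We determine the size of the smallest constraint tree that certifies optimality on such instances. Our setting is the sum-of-costs objective on the obstacle-free $L\times L$ grid with $k\le L^{1-\varepsilon}$ agents, and our bounds hold with high probability. We allow every splitting rule that constrains individual agents and retains all optimal solutions.

Without a high-level heuristic, the smallest tree has $2^{(1+o(1))k^2/(63L)}$ leaves when $k\gg\sqrt L$. The pairwise WDG heuristic is exact at the root when $k\ll L^{3/4}$, while for $k\gg L^{3/4}$ its smallest tree has $2^{\Theta(k^4/L^3)}$ leaves. For its generalization to a fixed number $r\ge3$ of agents, the threshold is $L^{r/(r+1)}$. In contrast, throughout this range an optimal solution can be found in $O(kL)$ time.

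## 1 Introduction

In *Multi-Agent Path Finding* (MAPF), agents $a_1,\dots,a_k$ move on a graph in discrete time, each from a start $s_i$ to a goal $g_i$ (Stern et al. 2019). In one step an agent crosses an edge or waits. Two agents *conflict* if they occupy the same vertex at the same time, or exchange places along an edge. A *solution* consists of conflict-free paths for all the agents. Minimizing its *sum-of-costs*, the total of the arrival times, is NP-hard (Yu and LaValle 2013).

*Conflict-Based Search* (CBS) (Sharon et al. 2015) plans for each agent separately and resolves conflicts by growing a tree of constraints. Most of its improvements are of two kinds. Some split a node more effectively (Li et al. 2019b, 2021; Zhang et al. 2020). Others compute a better lower bound at each node (Felner et al. 2018; Li et al. 2019a). They are commonly compared by placing random agents on a map and increasing their number until the solver fails.

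Gordon, Filmus and Salzman (2021) improved the worst-case bounds on the size of the tree. Their broader aim was to understand why CBS fails on some instances and succeeds on similar-looking ones. Ren et al. (2025) ask whether MAPF has phase transitions, and note that the question has not been studied formally. Worst-case bounds do not say how many random agents CBS can handle, or which improvements change this number.

We address these questions for the sum-of-costs objective on the obstacle-free $L\times L$ grid with $k\le L^{1-\varepsilon}$ random agents. To our knowledge, these are the first average-case bounds on the constraint tree for classical MAPF. The analysis has two parts.

In the first part (Sec. 3) we show that the instance decomposes exactly into clusters of bounded size. Agents from different clusters may cross each other's routes many times, but all conflicts between them can be avoided at no cost. This gives an algorithm that finds an optimal solution in $O(kL)$ time with high probability.

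In the second part (Sec. 4) we find the smallest clusters on which a heuristic that examines $r$ agents at a time underestimates the cost. Each occurrence of our construction multiplies the required tree size by a constant, whichever splitting rule is used. Table 1 lists the resulting bounds. For example, with $k=L^{0.9}$ agents, CBS with WDG generates $2^{\Omega(L^{0.6})}$ nodes even with perfect symmetry reasoning and tie-breaking.

| High-level heuristic | Root bound is exact for | $\log_2$ of the smallest tree size above the threshold |
|---|---|---|
| None | $k\ll L^{1/2}$ | $(1+o(1))\,k^2/(63L)$ |
| Pairs (WDG) | $k\ll L^{3/4}$ | $\Theta(k^4/L^3)$ |
| Sets of $r\ge3$ agents | $k\ll L^{r/(r+1)}$ | $\Theta(k^{r+1}/L^r)$ |

*Table 1: Results for fixed $r$ and $k\le L^{1-\varepsilon}$. All hold with high probability.*

## 2 Setting and Background

The graph is the 4-connected grid $\{1,\dots,L\}^2$. We call starts and goals *terminals*. Agents remain at their goals, and the *cost* of a path is the time of its final arrival. Its *delay* is its cost minus the Manhattan distance $D_i$ from $s_i$ to $g_i$. The optimal sum-of-costs is denoted by $\mathrm{OPT}$. For a vector $z$ and a set of agents $S$, we write $z(S)=\sum_{i\in S}z_i$.

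In a *random instance* the $2k$ terminals are independent and uniform. We fix $0<\varepsilon<1$, assume $k\le L^{1-\varepsilon}$ throughout, and let $L\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one. The terminals are distinct w.h.p., so our results also hold when they are sampled without replacement. Hidden constants may depend on $\varepsilon$ and on the parameter $r$ below.

### 2.1 Constraint Trees and High-Level Heuristics

CBS runs a best-first search on a *constraint tree* (CT). In its *basic* version, it splits a node on a conflict between two agents. Each of the two children forbids one of the agents to use the conflicting vertex or edge at that time. We use a definition that allows much more general splits.

**Definition 1.** A CT is a finite rooted tree in which each node $N$ has a set $P_i(N)$ of paths for every agent $a_i$. The root allows all paths, and the sets of a child are subsets of those of its parent. A node *contains* a solution if it allows each of its paths. Every optimal solution contained in an internal node must be contained in one of its children.

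This covers disjoint splitting (Li et al. 2019b), rectangle, corridor and target reasoning (Li et al. 2021), and mutex propagation (Zhang et al. 2020).

Let $\mathrm{OPT}_N(S)$ be the least total cost of conflict-free paths allowed by $N$ for the agents in $S$. It is $\infty$ if there are no such paths.

**Definition 2.** The *bound of order $r$* at a node $N$ is
$$f_r(N)=\min\Big\{\sum_{i=1}^k z_i:\ z\in\mathbb Z^k,\ \ z(S)\ge \mathrm{OPT}_N(S)\text{ whenever }|S|\le r\Big\}.$$
We denote by $\tau_r$ the least number of leaves of a CT in which every leaf has $f_r\ge\mathrm{OPT}$.

The value $f_1$ is the node cost of CBS without a heuristic. The value $f_2$ is that cost plus the weighted dependency graph (WDG) heuristic, which dominates the earlier CG and DG heuristics (Li et al. 2019a). Merging agents into meta-agents of size at most $r$ (Sharon et al. 2015) gives a node cost of at most $f_r$.

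A best-first search cannot stop while some leaf has value below $\mathrm{OPT}$. This gives the following observation.

**Observation 1.** *A CBS variant that builds a CT and orders its nodes by a value of at most $f_r$ generates at least $\tau_r$ nodes.*

### 2.2 Earlier Analyses

For makespan $C$, and counting vertex constraints, Gordon, Filmus and Salzman (2021) bound the tree size by $2^{O(kC^3)}$ on grids. With positive constraints they obtain $O((k|V|C)^{kC})$ on a graph with vertex set $V$. Li et al. (2021) describe rectangle conflicts and the exponential growth that they cause in basic CBS. The *locked pairs* of Sec. 4 are their cardinal rectangle conflicts.

It is well known that a search can waste effort on combinations of independent subproblems. This motivates independence detection (Standley 2010) and Lazy CBS (Gange, Harabor and Stuckey 2019). Disjoint copies of a small instance also give lower bounds for branch-and-bound (Basu et al. 2023). We count leaves by a version of the fooling-set method (Kushilevitz and Nisan 1997).

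For random grid instances much denser than ours, approximation algorithms are known (e.g., Guo and Yu 2022). Eiben, Ganian and Kanj (2023) use solutions with few turns to obtain exact algorithms parameterized by $k$. Geft (2023) studies agents that all travel in the same two directions without delay. Our grouping by diagonals and the greedy construction in Lemma 4 have counterparts there.

## 3 Decomposing a Random Instance

### 3.1 Phases and Clusters

Write $x(v),y(v)$ for the coordinates of a point $v$. The *heading* $h_i=(h_i^x,h_i^y)\in\{\pm1\}^2$ of $a_i$ consists of the signs of $g_i-s_i$, with zero counted as positive. Its *phase* is $\phi_i=\langle h_i,s_i\rangle$. When it follows a path $p_i$, its *layer* at time $t$ is
$$\lambda_i(t)=\langle h_i,p_i(t)\rangle-t.$$

The layer starts at $\phi_i$. It is unchanged by a move along the heading, drops by one with a wait, and drops by two with any other move. At the final arrival it equals $\phi_i$ minus the delay.

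Set
$$b=\lceil 2/\varepsilon\rceil,\qquad B=b^2,\qquad \Lambda=L^{\varepsilon/2}.$$
If two agents with delays at most $B$ conflict at a cell $v$ before their final arrivals, then
$$|\langle h_i-h_j,v\rangle-\phi_i+\phi_j|\le B. \tag{1}$$

Two agents are *linked* if they have the same heading and their phases differ by at most $B$. A *cluster* is a connected component of this relation.

**Definition 3.** An instance is *generic* if the following conditions hold.

- **(G1)** Let $F$ be a nonzero linear form in the four terminal coordinates of an agent, with coefficients in $\{-2,\dots,2\}$. No interval of length $\Lambda$ contains the $F$-values of more than $b$ agents.
- **(G2)** The two terminals of an agent differ by more than $\Lambda$ in both coordinates. Terminals of different agents differ by more than $\Lambda$ in at least one coordinate.
- **(G3)** If a terminal $e$ of $a_i$ and a terminal of another agent $a_j$ differ by at most $\Lambda$ in some coordinate, then $|\langle h_i-h_j,e\rangle-\phi_i+\phi_j|>\Lambda$.

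**Lemma 1.** *A random instance is generic w.h.p.*

*Proof.* A nonzero form falls in a given interval of length $\Lambda$ with probability $O(\Lambda/L)$. There are $O(L)$ relevant intervals, so (G1) fails with probability
$$O\big(L(k\Lambda/L)^{b+1}\big)=O\big(L^{1-(b+1)\varepsilon/2}\big)=o(1).$$
Condition (G2) fails with probability $O(k\Lambda/L+k^2\Lambda^2/L^2)=o(1)$.

For (G3), fix the two agents and terminals, and take a union bound over the values of $h_i,h_j$. The terminals are close in $x$ with probability $O(\Lambda/L)$. This event does not involve $y(s_j)$, which has coefficient $\pm1$ in the expression in (G3). Thus closeness in $x$ and failure of the inequality occur together with probability $O(\Lambda^2/L^2)$. Closeness in $y$ is symmetric. Summing over pairs gives $o(1)$. ∎

All statements about generic instances assume that $L$ is sufficiently large.

A connected set of $b+1$ agents would have its phases within $bB<\Lambda$ of each other, contrary to (G1). Using also (G2), and (G3) with $h_i=h_j$, we obtain the following.

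**Observation 2.** *In a generic instance every cluster has at most $b$ agents. Any two terminals of a cluster differ by more than $\Lambda$ in both coordinates.*

When discussing a single cluster, we reflect the plane so that its heading is $(1,1)$. Its starts then lie nearly on one antidiagonal, so increasing order of their $x$-coordinates is decreasing order of their $y$-coordinates.

### 3.2 Diagrams

We now describe the solutions of a cluster in a way that does not depend on $L$.

A *route* of $a_i$ is a curve in $\mathbb R^2$ from $s_i$ to $g_i$ made of finitely many segments, directed alternately right and up. The first and last segments are horizontal and are called *stubs*. The other segments are *free*.

Each segment carries an integer delay in $[0,B]$. These delays start at zero and never decrease, and the last one is the delay of the route. The *layer* of a segment is $\phi_i$ minus its delay.

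**Definition 4.** A *diagram* of a cluster $S$ is a finite family of routes of its agents, possibly several per agent, such that:

1. The free segments lie on distinct lines, and these lines contain no terminal of $S$.
2. Each stub extends less than halfway from its terminal to the next $x$-coordinate of a terminal of $S$.

Routes of different agents can meet only by crossing in the interiors of two perpendicular segments. A crossing is a *clash* if the two layers are equal. Let $\delta(S)$ be the least total delay of a clash-free diagram with one route per agent.

Any finite family of monotone polygonal curves between the terminals can be approximated arbitrarily well by a diagram. Mix each curve slightly with the straight segment between its ends, so that it increases strictly in both coordinates. Then inscribe a fine staircase and perturb its corners. We may also require corners on finitely many prescribed antidiagonals, and change the delay there. Pieces of curves that were at positive distance remain disjoint. We will therefore often describe a diagram by such curves.

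No route comes near the start of another agent in the cluster. Hence we can avoid all clashes by moving the agents to distinct layers immediately after they start. The $j$th agent needs a delay of at most $j-1$ for this, so $\delta(S)<B$.

The *pattern* of a cluster consists of the order of its terminals along each axis and the differences between its phases. For fixed $\varepsilon$ there are finitely many patterns. Increasing maps of the axes, affine between consecutive terminal coordinates, carry diagrams between clusters of the same pattern and preserve clashes. We may thus fix one diagram per pattern. In particular, $\delta(S)$ is attained with $O(1)$ segments.

### 3.3 From Paths to Diagrams

Routes are monotone, whereas paths may step backward. The next lemma shows that backward steps give no advantage.

**Lemma 2.** *In a generic instance, any conflict-free paths for a cluster $S$ have total delay at least $\delta(S)$.*

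*Proof.* We may assume that the total delay is less than $B$. Let $\phi$ be the phase of some member of $S$. For integer times $t$ up to the final arrival of $a_i$, put
$$\gamma_i(t)=p_i(t)+\tfrac12\big(\phi-\lambda_i(t)\big)(1,1),$$
and interpolate linearly.

A move right or down changes $\gamma_i$ by $(1,0)$. A move up or left changes it by $(0,1)$, and a wait changes it by $(\frac12,\frac12)$. So $\gamma_i$ is monotone. At real time $\theta$ it lies on the antidiagonal $x+y=\phi+\theta$. Its position on that line is given by $u_i=x(\gamma_i)-y(\gamma_i)$. This function is 1-Lipschitz and equals $x(p_i)-y(p_i)$ at integer times.

Assign to $\gamma_i(\theta)$ the layer $\lambda_i(t)$, where $t$ is the integer nearest to $\theta$. Suppose that $a_i$ and $a_j$ receive the same layer at a time $\theta\notin\mathbb Z+\frac12$. Then $p_i(t)$ and $p_j(t)$ are distinct cells on one antidiagonal. Hence $|u_i(t)-u_j(t)|\ge2$, and so $|u_i(\theta)-u_j(\theta)|\ge1$.

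Approximate the curves by a diagram with the same endpoints, changing each $u_i$ by less than $\frac12$. Place corners at the times in $\mathbb Z+\frac12$, which are the only times at which layers change. At a crossing of two routes, the original functions satisfy $|u_i-u_j|<1$, so the layers differ. The diagram is therefore clash-free, and its routes have the same delays as the paths.

Its endpoints are within $O(1)$ of the true terminals. By Observation 2 they have the same order along both axes. Increasing maps of the axes now give a diagram of $S$. ∎

### 3.4 From Diagrams to Paths

We next draw the diagrams of all the clusters on the grid simultaneously.

**Lemma 3.** *In a generic instance, give each cluster a diagram with at most $R\le\Lambda^{1/3}$ segments. Every route can be replaced by a path of its agent, with the same delay, so that:*

1. *Paths from different clusters do not conflict.*
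2. *Within a cluster the crossings are preserved, and paths of different agents conflict exactly at the clashes.*

*Proof.* Let $w=cR$ for a sufficiently large integer constant $c$, and let $\rho=Rw=o(\Lambda)$.

**Windows.** The *anchor* of a free vertical segment is a terminal of its cluster nearest to it in $x$. We assign the segment a window of $w$ consecutive columns. The windows for one anchor are placed next to it without overlap, on the original sides and in the original order. Free horizontal segments receive windows of rows in the same way.

Move each segment to any line in its window. It is then within $\rho$ of its anchor in the relevant coordinate, and every stub has length at most $\rho$. By Observation 2, the order of the lines and terminals of each cluster is unchanged, and so are the crossings. The path follows the resulting curve, and waits at each corner for as many steps as the delay increases there.

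**Choosing the lines.** We choose the columns one at a time, and then the rows. For a segment of $a_i$ we exclude the following values.

- **(E1)** Lines that contain any terminal of the instance, and lines already chosen.
- **(E2)** For a column, values $x$ with $|2h_i^xx-\phi_i+\phi_j|\le B$ for some agent $a_j$.
- **(E3)** For a row, values $y$ for which $v=(x,y)$ satisfies Eq. 1, where $x$ is a chosen column of an agent $a_j$ with $h_j^y\ne h_i^y$.

Each rule excludes $O(R)$ values in the window, with a constant independent of $c$.

For (E1), the relevant terminals and anchors have a coordinate within $\rho$ of the window. By (G1) there are at most $2b$ of them, and each anchors at most $R$ segments.

For (E2), the phase $\phi_j$ must lie in an interval of length $2w+2B$. At most $4b$ agents qualify, and each excludes at most $B+1$ values.

For (E3), the quantity $\phi_j+(h_i^x-h_j^x)x$ must lie in an interval of length $2w+2B$. Let the anchor of column $x$ be the terminal $e$ of $a_{j'}$. Then this quantity is within $bB+2\rho$ of
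$$\phi_{j'}+(h_i^x-h_{j'}^x)\,x(e).$$
Once we fix $h_{j'}$ and whether $e$ is a start or a goal, this expression is a form covered by (G1). It is nonzero because $y(s_{j'})$ has coefficient $\pm1$. So there are $O(1)$ possible anchors and $O(R)$ possible columns. Each column excludes at most $B+1$ values.

For large $c$, every window therefore contains a permitted line.

**Conflicts.** Suppose that paths of two different agents share a cell $v$. It cannot lie on stubs of both, by (G2). By (E1), it therefore lies on a horizontal segment of one agent $a_i$ and a free vertical segment of the other agent $a_j$. It also follows that the paths share no edge and that $v$ is not a terminal. Thus every conflict is a vertex conflict that occurs before either agent arrives, and it satisfies Eq. 1.

Within a cluster, an agent visits a crossing $v$ at time $\langle h_i,v\rangle$ minus its layer. This proves the second assertion.

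Now suppose that there is a conflict between different clusters. Then $h_i\ne h_j$, since otherwise Eq. 1 would link the agents. There are three cases.

- The horizontal segment is a stub with terminal $e$. Let $e'$, a terminal of $a_{j'}$, be the anchor of the vertical segment. Then $|x(e)-x(e')|\le2\rho$, and Eq. 1 gives $|\langle h_i-h_{j'},e\rangle-\phi_i+\phi_{j'}|\le B+bB+2\rho$. This contradicts (G3).
- Both segments are free and $h_i^y\ne h_j^y$. Then the row of $a_i$ was excluded by (E3).
- Both segments are free and $h_i^y=h_j^y$. Then $h_i-h_j=(-2h_j^x,0)$, and the column of $a_j$ was excluded by (E2). ∎

### 3.5 The Optimal Solution

**Theorem 1.** *In a generic instance, each cluster $S$ on its own has optimal cost $D(S)+\delta(S)$, and*
$$\mathrm{OPT}=\sum_{\text{clusters }S}\big(D(S)+\delta(S)\big).$$
*For each fixed $\varepsilon$ there is a deterministic algorithm that runs in $O(kL)$ time and returns an optimal solution w.h.p. on random instances with $k\le L^{1-\varepsilon}$.*

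*Proof.* Lemma 2 gives the lower bounds. Applying Lemma 3 to optimal diagrams gives a solution that attains them.

The algorithm stores an optimal diagram for each pattern, in a table whose size depends only on $\varepsilon$. It finds the clusters in $O(k^2)$ time. It then places $O(k)$ lines as in Lemma 3, checking $O(k)$ exclusions for each. Writing down the paths takes $O(kL)$ time, and $k\le L$. ∎

## 4 The Size of the Constraint Tree

Define
$$m_r=\begin{cases}4,&r=2,\\ r+1,&r\ne2.\end{cases}$$
We show that $m_r$ is the size of the smallest cluster on which the bound of order $r$ can be too low. We then count such clusters. Sections 4.1–4.3 concern a generic instance.

### 4.1 Clusters of at Most Three Agents

For two agents with heading $(1,1)$, we say that $a_i$ *cuts* $a_j$ if
$$x(s_i)<x(s_j),\quad x(g_j)<x(g_i),\quad y(s_j)<y(s_i),\quad y(g_i)<y(g_j).$$
Other common headings are handled by reflection. Two agents are *transversal* if one cuts the other. Their bounding rectangles then form a cross, so any two monotone curves between their terminals meet.

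A transversal pair with equal phases is *locked*. In any conflict-free paths, and in any clash-free routes, at least one member of a locked pair is delayed.

**Lemma 4.** *Pairwise non-transversal agents of a cluster have pairwise disjoint monotone curves.*

*Proof.* Number them by increasing $x(s_i)$, and let $Q_i=\{v: x(v)\le x(g_i),\ y(v)\ge y(g_i)\}$. For $i<j$ we have $s_j\notin Q_i$, since $y(s_j)<y(s_i)$. We also have $g_j\notin Q_i$, since $a_i$ does not cut $a_j$. For a small $\eta>0$, put
$$\Omega_j=Q_j\cup\bigcup_{i<j}\big(Q_i+(j\eta,-j\eta)\big).$$
The boundary of $\Omega_j$ is a monotone staircase through $g_j$, and $s_j\notin\Omega_j$. Let curve $j$ go up from $s_j$ to this boundary and then follow it to $g_j$.

Curve $j$ avoids the interior of $\Omega_j$ and lies in the half-plane $x\ge x(s_j)$. For $i<j$, curve $i$ consists of a segment outside this half-plane and a part of $\Omega_i$, which lies in the interior of $\Omega_j$. ∎

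**Lemma 5.** *If a cluster $S$ has at most three agents, then $\delta(S)$ is the size $\nu$ of a minimum vertex cover of its locked pairs.*

*Proof.* The delayed agents cover the locked pairs, so $\delta(S)\ge\nu$. If $\nu=0$, apply Lemma 4 to each phase separately. Otherwise, let $a_1,a_2$ be a locked pair of phase $\phi$. If there is no third agent, delay $a_1$ by one from the start.

Suppose that the third agent $a_3$ is not transversal to one of the two, say $a_2$. If $\phi_3=\phi-1$, delay $a_2$ by one from the start. Otherwise delay $a_1$ in this way. No layer then contains a transversal pair, and Lemma 4 gives a clash-free diagram of total delay one.

It remains to consider three pairwise transversal agents. Their $x$-ranges are nested, and so are their $y$-ranges. Choose a point $o$ in general position inside all three rectangles, and join $s_i$ to $o$ to $g_i$ by straight segments. The curves meet only at $o$. Each pair crosses there, since no perturbation can separate a transversal pair.

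Shift curve 3 slightly along the antidiagonals near $o$, in the direction that makes it cross curve 1 before $o$. Each pair still crosses once. Delay $a_1$ by one between its two crossings. Now $a_1$ and $a_2$ do not clash, and both are in layer $\phi$ when they meet $a_3$. If $\phi_3\ne\phi$, we are done. If $\phi_3=\phi$, then $\nu=2$, and we also delay $a_3$ by one from the start. ∎

### 4.2 Traps

We now construct clusters whose cost cannot be inferred from their proper subsets. We call them *traps*. A trap of size two is a locked pair.

For $n\ge4$, put $\ell=\lfloor n/2\rfloor-1$ and consider the $n$ agents in Table 2. Place this picture inside the grid by a fixed translation and a scaling by a factor of $\Theta(L)$. A trap of size $n$ is a set of agents whose terminals are within $0.01$ picture units of these positions, and whose phases are exactly as listed for some $\phi$.

| Agent | Start | Goal | Phase |
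|---|---|---|---|
| $H_0$ | $(0,0)$ | $(7,\ 0.1)$ | $\phi-1$ |
| $H_j$, $1\le j\le\ell$ | $(4j,\,-4j)$ | $(4j+7,\,-4j+0.1)$ | $\phi$ |
| $V_j$, $1\le j\le\ell$ | $(4j+2,\,-4j-2)$ | $(4j+2.1,\,-4j+5)$ | $\phi$ |
| $W$, for even $n$ | $(4\ell+4,\,-4\ell-4)$ | $(4\ell+4.1,\,-4\ell+1)$ | $\phi-1$ |
| $W$, for odd $n$ | $(4\ell+1,\,-4\ell-1)$ | $(4\ell+4,\,-4\ell+1)$ | $\phi-1$ |
| $U$, only for odd $n$ | $(4\ell+0.5,\,-4\ell-0.5)$ | $(4\ell+3,\,-4\ell-0.4)$ | $\phi-1$ |

*Table 2: A trap of size $n\ge4$. Positions are in picture units, and phases are in grid units.*

The agents $H_j$ are nearly horizontal and the agents $V_j$ are nearly vertical. They form a *chain*
$$H_0,V_1,H_1,\dots,V_\ell,H_\ell.$$
Consecutive members are transversal, and other pairs in the chain have disjoint rectangles. The remaining one or two agents form the *tail*. Agent $H_\ell$ cuts $W$. For odd $n$, the rectangles of $U$, $W$ and $V_\ell$ also meet each other. There are no other intersections.

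**Lemma 6.** *Let a cluster $S$ be a trap. Put $q=2$ if $|S|$ is even and $q=3$ otherwise. There are a diagram with $O(1)$ segments, selections $\sigma_1,\dots,\sigma_q$ of one of its routes per agent, and a vector $d\in\{0,1\}^S$, such that:*

1. *Each selection is clash-free and has total delay $\delta(S)$.*
2. *$d(S)=\delta(S)-1$.*
3. *Every proper subset $T\subset S$ has clash-free routes of total delay at most $d(T)$, each taken from one of the selections.*

*Proof.* For a locked pair, let each selection delay a different agent by one, and take $d=0$. Assume now that $n=|S|\ge4$. Let $d$ be one on $H_1,\dots,H_\ell$ and zero elsewhere.

**The total delay is at least $\ell+1$.** Suppose that clash-free routes have total delay at most $\ell$. The $\ell$ pairs $H_j,V_j$ are locked and disjoint. Hence one member of each has delay one, and all other agents have delay zero. The delayed member is already in layer $\phi-1$ when it meets its partner.

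We show by induction that $H_j$ is in layer $\phi-1$ wherever $x>4j+2.2$. This holds for $j=0$. For $j\ge1$, agent $V_j$ meets $H_j$ first and $H_{j-1}$ later. If $V_j$ were the delayed member, it would clash with $H_{j-1}$. So $H_j$ is the delayed member, which proves the step.

Agent $W$ stays in layer $\phi-1$, so it must meet $H_\ell$ at a point $v$ with $x(v)\le4\ell+2.2$. This is impossible for even $n$. For odd $n$, the point $v$ is above and to the left of the goal of $U$. Thus $U$ cuts the part of the route of $W$ that ends at $v$. Both are in layer $\phi-1$, so they clash.

**The selections.** Each agent has a *lower* curve along the bottom and right sides of its rectangle. For odd $n$, agent $W$ also has an *upper* curve along the left and top sides. A *late* agent has delay one. For $j\ge1$, a late $H_j$ waits at $x=4j+1.5$, and a late $V_j$ waits at $y=-4j-0.2$. Any other late agent waits immediately after its start.

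Agents use undelayed lower curves, except as follows:

- In $\sigma_1$, the agents $H_1,\dots,H_\ell$ and $W$ are late.
- In $\sigma_2$, the agents $V_1,\dots,V_\ell$ and $H_0$ are late.
- In $\sigma_3$, for odd $n$, the agents $H_1,\dots,H_\ell$ and $U$ are late, and $W$ uses its upper curve.

In $\sigma_1$ and $\sigma_3$, every crossing within the chain has an $H$ in layer $\phi-1$ and a $V$ in layer $\phi$. The late member of the tail is alone in layer $\phi-2$. The other member, if there is one, is in layer $\phi-1$ and meets the chain only in layer $\phi$. In particular, the upper curve of $W$ crosses $H_\ell$ before $H_\ell$ waits.

In $\sigma_2$, every crossing within the chain has a $V$ in layer $\phi-1$ and an $H$ in layer $\phi$ or $\phi-2$. The curves of the tail are disjoint. They meet the chain only in layer $\phi$, because $V_\ell$ waits after passing them.

All the selections are therefore clash-free, and $\delta(S)=\ell+1$. We approximate all their curves by one diagram. Fixing one such diagram per pattern bounds the number of segments.

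**Proper subsets.** If $T$ contains the whole chain, then it misses $W$ or $U$. Use $\sigma_1$ or $\sigma_3$, respectively. The total delay is $\ell=d(T)$.

Otherwise, let $Z$ be the last member of the chain that is missing from $T$. Use $\sigma_1$ before $Z$, and use $\sigma_2$ after $Z$ and on the tail. The two parts can meet only if $Z=H_\ell$. In that case $V_\ell$ is in layer $\phi$ and the tail is in layer $\phi-1$, so there is no clash.

Before $Z$ the delays agree with $d$. After $Z$, each late agent $V_j$ is followed by $H_j\in T$, which is undelayed and has $d$-value one. The tail is undelayed. So the total delay is at most $d(T)$. ∎

### 4.3 Bounds for a Generic Instance

**Lemma 7.** *Suppose that $M$ clusters are traps of size $m_r$, and let $q$ be as in Lemma 6. Then*
$$\Big(\frac q{q-1}\Big)^M\ \le\ \tau_r\ \le\prod_{\substack{\text{clusters }S\\ |S|\ge m_r}}\binom{\delta(S)+|S|-1}{|S|-1}.$$

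*Proof.* **Lower bound.** Give each of these traps the diagram of Lemma 6, give every other cluster an optimal diagram, and apply Lemma 3. Choosing one selection in each trap gives a family of $q^M$ solutions. All of them are optimal by Theorem 1, so each is contained in a leaf of any CT.

Consider a leaf $N$. Suppose that, for some trap $S$, all $q$ selections occur among the members of the family that $N$ contains. Then $N$ allows every path of every selection of $S$. Fix one member $\omega$ contained in $N$. Set $z_i=D_i+d_i$ on $S$, and let $z_i$ be the cost of $a_i$ in $\omega$ elsewhere. Then $\sum_i z_i=\mathrm{OPT}-1$.

Let $T$ be a set of at most $r$ agents. Since $m_r>r$, the set $T\cap S$ is a proper subset of $S$. Use the paths given by Lemma 6 on $T\cap S$, and the paths of $\omega$ on $T\setminus S$. These paths are allowed by $N$, are conflict-free by Lemma 3, and cost at most $z(T)$. Hence $f_r(N)<\mathrm{OPT}$.

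A leaf with $f_r\ge\mathrm{OPT}$ therefore misses a selection in every trap. It contains at most $(q-1)^M$ members of the family, which proves the bound.

**Upper bound.** Process the clusters $S$ with $|S|\ge m_r$ in turn. Split every current leaf into one child for each nonnegative integer vector $d$ on $S$ with $d(S)=\delta(S)$. This child requires each $a_i\in S$ to have delay at least $d_i$. By Lemma 2 no solution is lost, and the final number of leaves is the stated product.

Let $z$ be feasible in Definition 2 at a final leaf. We claim that $z(S)\ge D(S)+\delta(S)$ for every cluster $S$.

- If $|S|\ge m_r$, this follows from the inequalities for single agents.
- If $|S|\le r$, it follows from the inequality for $S$ itself.
- The remaining case is $r=2$ and $|S|=3$. The integers $z_i-D_i$ are nonnegative and sum to at least one on each locked pair. The claim follows from Lemma 5.

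Summing over the clusters gives $f_r\ge\mathrm{OPT}$. ∎

### 4.4 Bounds for a Random Instance

Let $Y_n$ be the number of $n$-sets of agents that are connected by links. Given one agent of such a set, each of the others must have one of $O(1)$ phases. Hence, for fixed $n$,
$$\mathbb E\,Y_n=O(k^n/L^{n-1}). \tag{2}$$

Let $X$ count the $m$-sets with some property that depends only on their own terminals and implies connectedness. Disjoint sets are independent. Two overlapping sets with the property have a connected union of size between $m$ and $2m-1$. Since $k\le L$, Eq. 2 gives
$$\operatorname{Var}X=O(k^m/L^{m-1}). \tag{3}$$

**Theorem 2.** *Fix $r\ge1$ and $\varepsilon>0$. Consider a random instance with $k\le L^{1-\varepsilon}$, and put $\mu=k^{m_r}/L^{m_r-1}$.*

1. *If $\mu\to0$, then w.h.p. $f_r$ equals $\mathrm{OPT}$ at the root, and $\tau_r=1$.*
2. *If $\mu\to\infty$, then w.h.p. $\tau_r=2^{\Theta(\mu)}$.*

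*Proof.* Write $m=m_r$. The instance is generic w.h.p. by Lemma 1.

If $\mu\to0$, then $Y_m=0$ w.h.p. The product in Lemma 7 is empty, so $f_r\ge\mathrm{OPT}$ at the root. The costs in an optimal solution form a feasible vector $z$, which gives equality.

Suppose that $\mu\to\infty$. By Eqs. 2 and 3 and Chebyshev's inequality, $Y_m=O(\mu)$ w.h.p. The product in Lemma 7 has at most $Y_m$ factors, each at most $(B+1)^b$. This proves the upper bound.

Let $X$ be the number of traps of size $m$. For $m\ge4$, there are $\Theta(L)$ values of $\phi$ for which each agent in Table 2 has $\Theta(L)$ possible starts and $\Theta(L^2)$ possible goals. A given $m$-set is thus a trap with probability $\Theta(L^{1-m})$. For $m=2$ this follows from Eq. 4 below. So $\mathbb EX=\Theta(\mu)$, and Eq. 3 gives $X=(1+o(1))\mathbb EX$ w.h.p.

A trap that is not a whole cluster lies in a connected set of size $m+1$. Therefore $M\ge X-(m+1)Y_{m+1}$. Since $\mathbb EY_{m+1}=O(\mu k/L)=o(\mu)$, Markov's inequality gives $M=\Omega(\mu)$ w.h.p. The lower bound follows from Lemma 7. ∎

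Without a heuristic, the two sides of Lemma 7 agree to leading order.

**Theorem 3.** *Consider a random instance with $k\le L^{1-\varepsilon}$. If $k^2/L\to\infty$, then w.h.p.*
$$\log_2\tau_1=(1+o(1))\,\frac{k^2}{63L}.$$
*If $k^2/L\to\kappa\in(0,\infty)$, then $\log_2\tau_1$ converges in distribution to a Poisson variable with mean $\kappa/63$.*

*Proof.* Let $X$ be the number of locked pairs. By Lemma 5, a cluster of two agents has $\delta=1$ if it is locked and $\delta=0$ otherwise. Lemma 7 therefore gives
$$X-3Y_3\le\log_2\tau_1\le X+O(Y_3).$$

We count the placements in which $a_i$ cuts $a_j$, both have heading $(1,1)$, and their phases agree. Equal phases mean that $x(s_j)-x(s_i)$ and $y(s_i)-y(s_j)$ have a common value $t\ge1$. Given $t$, the $x$-coordinates are determined by a triple
$$t<x(s_j)<x(g_j)<x(g_i)\le L.$$
There are $\binom{L-t}3$ such triples, and equally many choices of the $y$-coordinates. Placements in which an agent's start and goal share a coordinate contribute only lower-order terms. The probability is thus
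$$\frac{1+o(1)}{L^8}\sum_{t=1}^{L}\binom{L-t}3^2=\frac{1+o(1)}{252L}. \tag{4}$$
Summing over four headings and all ordered pairs gives $\mathbb EX=(1+o(1))k^2/(63L)$.

If $k^2/L\to\infty$, then $X$ is concentrated by Eq. 3, and $Y_3=o(k^2/L)$ w.h.p. This proves the first statement.

If $k^2/L\to\kappa$, then $Y_3=0$ w.h.p., so $\log_2\tau_1=X$ w.h.p. In the $j$th factorial moment of $X$, tuples of disjoint pairs contribute $(\kappa/63)^j+o(1)$. Every other tuple has a connected component with at least three agents. Applying Eq. 2 to each component shows that these tuples contribute $o(1)$. The method of moments gives the Poisson limit. ∎

### 4.5 Basic CBS

Theorem 3 allows a locked pair to be resolved by one split. Basic CBS cannot do this. We check that the familiar blow-up on a rectangle conflict persists in the presence of the other agents, for every choice of conflicts.

**Proposition 1.**

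1. *If $k=o(\sqrt L)$ and the initial paths move first horizontally and then vertically, then w.h.p. basic CBS stops at the root.*
2. *If $k^2/L\to\kappa\in(0,\infty)$, then with probability at least $1-e^{-\kappa/63}-o(1)$ basic CBS generates $2^{L^{\Omega(1)}}$ nodes, for every conflict selection and tie-breaking.*

*Proof.* For the first statement, consider two agents. With probability $1-O(1/L)$, no terminal of one shares a row or column with a terminal of the other. They can then conflict only at a cell $(x(g_j),y(s_i))$, for one of the two ways to name them. Given the other coordinates, their arrival times there agree for at most two values of $x(s_i)$. The expected number of conflicting pairs is thus $O(k^2/L)=o(1)$.

For the second statement, take $\varepsilon=1/3$. By the proof of Theorem 3, with the stated probability the instance is generic and some cluster is a locked pair. Give each of its agents $J=\lfloor\Lambda^{1/3}/10\rfloor$ undelayed routes of five segments. Give the other clusters optimal diagrams, and apply Lemma 3. Call the resulting paths *marked*.

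Marked paths conflict only within this pair. The stubs of each of the two agents lie outside the other's rectangle. Hence each conflict cell lies on exactly one marked path of each of them.

Call a node *live* if it allows a marked path for every agent. Its cost is less than $\mathrm{OPT}$, so it is expanded. If both children lose a marked path, then the lost paths conflict, and each child loses exactly one path of the pair. Otherwise, one child loses no marked path.

Starting from any live node, we can therefore descend without loss to a split of the first kind. A node remains live after fewer than $J$ such losses. The tree thus has at least $2^J$ leaves. ∎

## 5 Summary and Discussion

### 5.1 Summary

For sum-of-costs instances on the open grid with $k\le L^{1-\varepsilon}$ random agents, we located the point at which the bound of order $r$ stops being exact. Beyond this point we determined the logarithm of the smallest tree size up to a constant factor, and asymptotically when $r=1$. The threshold exponents for $r=1,2,3,4,5,\dots$ are
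$$\tfrac12,\ \tfrac34,\ \tfrac34,\ \tfrac45,\ \tfrac56,\ \dots$$
Passing from single agents to pairs raises the exponent, while passing from pairs to triples does not. No splitting rule covered by Definition 1 can raise it.

The analysis also explains, in this setting, why hard and easy instances look alike. A trap depends on exact relations among the phases of a few agents. Moving one start by a single cell can create or destroy it, with almost no effect on density or path lengths.

### 5.2 Scope of the Results

The lower bounds apply to every algorithm covered by Observation 1. The upper bounds on $\tau_r$ show that small trees exist, and we do not claim that current implementations find them. In particular, a search whose root bound is exact may still spend time on nodes of value $\mathrm{OPT}$. The table used in Theorem 1 may also be very large when $\varepsilon$ is small.

Our model does not include independence detection, clause learning or linear-programming bounds (Lam et al. 2022). It also excludes reasoning about groups of agents when their size is not bounded (Shen et al. 2023). We have not treated obstacles, the makespan objective, or $k\ge L^{1-o(1)}$, where clusters no longer have bounded size.

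### 5.3 Implications for CBS

For any fixed $r$ and any exponent $\alpha$ between its threshold and one, CBS with a bound of order $r$ needs $2^{L^{\Omega(1)}}$ nodes on typical instances with $k=L^\alpha$ agents. Theorem 1 solves the same instances in polynomial time. The growth comes from representing the choices of independent clusters in a single tree.

This suggests a concrete change to the algorithm. One can group the agents by heading and phase, solve each group on its own, and sum the optimal costs. This lower bound is valid on every instance, and in our setting it is exact with high probability. Whether a similar grouping works on maps with obstacles remains open.
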